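\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\PB}{\mathrm{PoiBin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of the error bounds for controlled sequential Monte Carlo
in agent-based epidemic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters for agent-based epidemic models can be steered towards future
observations by the backward information filter of a homogeneous population.
Ju, Heng and Jacob (2021) bounded the error of this approximation using a
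Fourier comparison of Poisson binomial distributions, a Kullback--Leibler
estimate and a backward induction. We obtain their bounds, in a sharper form,
from a union bound and a telescoping product of importance weights. The same
product bounds the symmetrized Kullback--Leibler divergence between the
proposal and the smoothing distribution, without the density ratio constants
of the original analysis. We treat both SIS and SIR dynamics on general
networks, and correct some auxiliary claims of that article.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Guided proposals for agent-based models}

An agent-based model of an epidemic tracks the health of each of $N$
individuals. When only noisy counts of infections are reported, it is a hidden
Markov model with exponentially many states, and its likelihood is commonly
estimated by sequential Monte Carlo (SMC). The ideal proposal tilts each
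transition by the probability of the remaining observations, a function called
the backward information filter (BIF). Since the BIF is intractable,
algorithms work with a substitute. \citet{guarniero2017} and \citet{heng2020}
fit one by regression, while \citet{meulen2020} compute the exact BIF of a
simpler process. For epidemics, \citet{ju2021}, hereafter JHJ, take the simpler
process to be a homogeneous and fully mixing population. \citet{rimella2024}
develop related proposals for observations made on individuals.

\subsection{Error bounds for coarse-grained backward filters}

The main theoretical result of JHJ, their Proposition 3.2, bounds the
logarithmic error of the approximate BIF in the
susceptible-infected-susceptible (SIS) model. Their Proposition 4.1 is its
counterpart for the susceptible-infected-recovered (SIR) model. The only
argument for these results that we know of is the original one. It compares two
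Poisson binomial distributions in $\ell^2$ by expanding their characteristic
functions and applying Parseval's identity, and turns this into a
Kullback--Leibler (KL) bound. It then introduces an intermediate filter,
applies the log-sum inequality to each of two error terms, and concludes by
induction over time.

We give a proof in two steps. First, a likelihood ratio of trajectories
telescopes, which bounds the error of the BIF by a sum of expected log-weights.
Second, each weight is a ratio of two expectations of the same $[0,1]$-valued
function, and a union bound compares these directly. For the SIS model we need
no characteristic functions, no KL bound for Poisson binomial distributions and
no intermediate filter.

The tools are not new. The product formula for the likelihood ratio appears in
\citet{heng2020} and \citet{meulen2020}. The former also bound the KL
divergence by one-step residuals plus an error in the normalizing constant.
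That such constants drop out of a symmetrized divergence is well known
\citep[e.g.][]{cusumano2016}, and the coupling we use is classical
\citep{lindvall1992}. Our contribution is to show that these tools yield the
bounds of JHJ with no loss in the constants.

The proof also avoids two faulty steps in the original. The $\ell^2$ inequality
in Lemma A.1 of JHJ fails by a factor of two when $N=1$, and their Appendix B.3
replaces a factor $\psi_{t+1}\leq1$ by one in a sum whose terms have both
signs. The error bounds are nevertheless true. Two accompanying claims are not:
the finiteness of some of the constants, and the KL decomposition in their
Proposition 3.1. We give counterexamples and corrected statements for both.

Section~\ref{sec:static} states the one-step comparison.
Sections~\ref{sec:sis} and~\ref{sec:sir} give the results for the SIS and SIR
models, and Section~\ref{sec:discussion} notes some variants. Proofs are
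collected in the appendices. That of the main result,
Proposition~\ref{prop:sis}, consists of Appendices~\ref{app:one}
and~\ref{app:bif}.

\section{Static agent-based model}\label{sec:static}

Write $[m:n]=\{m,\ldots,n\}$. Suppose that $N$ agents are infected
independently with probabilities $a=(a^n)_{n\in[1:N]}\in[0,1]^N$. The number of
infections has the Poisson binomial mass function $\PB(i;a)$, $i\in[0:N]$. For
two such vectors let $\|a-b\|_1=\sum_{n=1}^N|a^n-b^n|$ and
\begin{equation}\label{eqn:kappa}
 \kappa(a,b)=\max_{i\in[0:N]}\frac{\PB(i;a)}{\PB(i;b)},\qquad
 \phi(a,b)=\left\{\sum_{i=0}^N\frac{\PB(i;a)^2}{\PB(i;b)^2}\right\}^{1/2},
\end{equation}
where $0/0=0$ and $z/0=\infty$ for $z>0$. Clearly $\kappa(a,b)\leq\phi(a,b)$,
and these can be infinite only if $a\neq b$.

\begin{lemma}\label{lem:static}
Let $h:[0:N]\to[0,1]$, and let $u$ and $v$ be the expectations of $h$ under
$\PB(a)$ and $\PB(b)$. Then $u-v\leq\|a-b\|_1$. If $u,v>0$, then also
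\begin{equation}\label{eqn:static}
 u\log(u/v)\leq\kappa(a,b)\,\|a-b\|_1 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:one}.

\section{Susceptible-Infected-Susceptible model}\label{sec:sis}

We recall the model of JHJ, omitting the fixed parameter from the notation.
The agents are the vertices of an undirected network in which agent $n$ has
neighbours $\mathcal N(n)$ and degree $\mathcal D(n)\geq1$. A configuration
$x\in\{0,1\}^N$ has $I(x)=\sum_n x^n$ infected agents, and $\one$ denotes the
configuration in which all are infected. The initial probabilities
$\alpha_0^n$, infection rates $\lambda^n$, recovery rates $\gamma^n$ and
reporting rate $\rho$ are arbitrary numbers in $(0,1)$.

The chain $(X_t)_{t\in[0:T]}$ starts from $\mu(x)=\prod_n\Ber(x^n;\alpha_0^n)$
and has transition $f(z|x)=\prod_n\Ber(z^n;\alpha^n(x))$. The coarse-grained
transition is $\bar f(z|x)=\prod_n\Ber(z^n;\bar\alpha^n(x))$. Here
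\[
 \alpha^n(x)=\begin{cases}
  \lambda^n\mathcal D(n)^{-1}\sum_{m\in\mathcal N(n)}x^m, & x^n=0,\\
  1-\gamma^n, & x^n=1,\end{cases}
 \qquad
 \bar\alpha^n(x)=\begin{cases}
  \bar\lambda I(x)/N, & x^n=0,\\
  1-\bar\gamma, & x^n=1,\end{cases}
\]
and $\bar\lambda,\bar\gamma$ are the averages of $(\lambda^n)$ and
$(\gamma^n)$. The observation $y_t\in[0:N]$ has likelihood
$g_t(x)=\Bin(y_t;I(x),\rho)$, which is zero when $I(x)<y_t$. The smoothing
distribution is
\[
 p(x_{0:T})\propto\mu(x_0)\prod_{t=1}^Tf(x_t|x_{t-1})\prod_{t=0}^Tg_t(x_t).
\]
It is well defined, as the trajectory that stays at $\one$ has positive weight.

\subsection{Controlled sequential Monte Carlo}

Write $f\psi(x)=\sum_z f(z|x)\psi(z)$, and likewise for $\bar f$. The BIF
$(\psi_t^\star)$ and the approximation $(\psi_t)$ computed by Algorithm 2 of
JHJ are given by
\begin{equation}\label{eqn:bif}
 \psi_T^\star=\psi_T=g_T,\qquad
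 \psi_t^\star=g_t\cdot f\psi_{t+1}^\star,\qquad
 \psi_t=g_t\cdot\bar f\psi_{t+1},\qquad t\in[0:T-1].
\end{equation}
We have $0\leq\psi_t\leq g_t\leq1$. Moreover $\psi_t(x)$ depends only on
$I(x)$, because $I(x)$ determines $\bar\alpha(x)$ up to a permutation. The
proposal $q$ is the law of the Markov chain with
\begin{equation}\label{eqn:proposal}
 q_0(z)=\frac{\mu(z)\psi_0(z)}{\mu(\psi_0)},\qquad
 q_t(z|x)=\frac{f(z|x)\psi_t(z)}{f\psi_t(x)},\qquad t\in[1:T].
\end{equation}
The same formulas with $\psi^\star$ in place of $\psi$ define kernels
$q_t^\star$, whose product is $p$ by \eqref{eqn:bif}. Let $\eta_t^\star$ and
$\eta_t$ be the time $t$ marginals of $p$ and $q$. Expectations such as
$\eta_t(\varphi)$ are sums over the states of positive mass, and
$\|\varphi\|_{L^2(\eta)}=\eta(\varphi^2)^{1/2}$.

JHJ take for granted that the proposal never meets a zero denominator in
\eqref{eqn:proposal}. This holds on the complete network, where $f$ and
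$\bar f$ have the same support. To cover all networks, we kill the chain when
it does meet one, and let $\eta_t$ be the law of $X_t$ restricted to survival
until time $t$.

\subsection{Error bounds}

Define $\Delta(x)=\|\alpha(x)-\bar\alpha(x)\|_1$,
$\kappa^\star(x)=\kappa(\alpha(x),\bar\alpha(x))$ and
$\phi^\star(x)=\phi(\alpha(x),\bar\alpha(x))$. Define $\kappa(x)$ and $\phi(x)$
in the same way with the two arguments exchanged. For $k\in[1:T]$, let
\begin{equation}\label{eqn:constants}
 c_k^\star=\max_{x:\,I(x)\geq1,\;f\psi_k(x)>0}\frac1{f\psi_k(x)},\qquad
 c_k=\max_{x:\,I(x)\geq1,\;\bar f\psi_k(x)>0}\frac1{\bar f\psi_k(x)}.
\end{equation}
Both index sets contain $\one$, and both constants are finite.

\begin{proposition}\label{prop:sis}
For every $t\in[0:T]$, with empty sums equal to zero,
\begin{align}
 \eta_t^\star(\log(\psi_t^\star/\psi_t))
 &\leq\sum_{k=t}^{T-1}c_{k+1}^\star\,\eta_k^\star(\kappa^\star\Delta)
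 \leq\sum_{k=t}^{T-1}c_{k+1}^\star
 \|\phi^\star\|_{L^2(\eta_k^\star)}\|\Delta\|_{L^2(\eta_k^\star)},
 \label{eqn:sis1}\\
 \eta_t(\log(\psi_t/\psi_t^\star))
 &\leq\sum_{k=t}^{T-1}c_{k+1}\,\eta_k(\kappa\Delta)
 \leq\sum_{k=t}^{T-1}c_{k+1}
 \|\phi\|_{L^2(\eta_k)}\|\Delta\|_{L^2(\eta_k)}.
 \label{eqn:sis2}
\end{align}
\end{proposition}

We prove this in Appendix~\ref{app:bif}. The outer inequalities are those of
Proposition 3.2 of JHJ, whose constants are defined as in
\eqref{eqn:constants} but without the positivity restrictions. Ours are
therefore never larger, and equal theirs whenever theirs are finite. The
restriction is vacuous for $c_k$, since
$\bar f\psi_k(x)\geq\bar f(\one|x)\psi_k(\one)>0$ when $I(x)\geq1$. For the same
reason it is vacuous for $c_k^\star$ on the complete network. On other networks
the finiteness asserted by JHJ can fail without it: for a path of three agents
and $y_k=3$, we have $f\psi_k(x)=0$ when only an endpoint is infected.

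JHJ use these bounds to control $\KL(p\mid q)=\sum p\log(p/q)$, by inserting
them into the inequality
\begin{equation}\label{eqn:jhj}
 \KL(p\mid q)\leq\sum_{t=0}^T\Big\{\eta_t^\star(\log(\psi_t^\star/\psi_t))
 +M_{t-1}\,\eta_t(\log(\psi_t/\psi_t^\star))\Big\},
\end{equation}
their Proposition 3.1, where $M_{-1}=1$ and
$M_t=\max_x\eta_t^\star(x)/\eta_t(x)$. Appendix~\ref{app:counter} shows that
the right-hand side can be negative, so that \eqref{eqn:jhj} is false as it
stands. It holds if the last logarithm is replaced by its positive part
$\log_+$. The next result makes this step unnecessary.

\begin{proposition}\label{prop:kl}
If the proposal is never killed, then
\begin{equation}\label{eqn:kl}
 \KL(p\mid q)+\KL(q\mid p)\leq\sum_{k=0}^{T-1}
 \Big\{c_{k+1}^\star\,\eta_k^\star(\kappa^\star\Delta)
 +c_{k+1}\,\eta_k(\kappa\Delta)\Big\}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:kl}. Inserting the bounds of JHJ into
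\eqref{eqn:jhj} produces $T+1$ nonnegative terms, and the term $t=0$ alone is at
least the right-hand side of \eqref{eqn:kl}. The guarantee that their two
propositions were meant to give together is thus valid, and the terms involving
$M_0,\ldots,M_{T-1}$ can be deleted from it.

\section{Susceptible-Infected-Recovered model}\label{sec:sir}

Configurations now lie in $\{0,1,2\}^N$, and $S(x)$ and $I(x)$ count the agents
in states $0$ and $1$. Under $f$ the agents again move independently given $x$.
A susceptible agent $n$ is infected with probability $\lambda^n$ times the
fraction of its neighbours in state $1$. An infected agent moves with
probability $\gamma^n$ to state $2$, where it remains. Under $\bar f$ these
probabilities become $\bar\lambda I(x)/N$ and $\bar\gamma$. We keep $\mu$,
$g_t$ and the definitions \eqref{eqn:bif}--\eqref{eqn:constants}. Then
$\psi_t(x)$ depends only on $(S(x),I(x))$, and is the output of Algorithm 5 of
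JHJ.

Let $\alpha_S^n(x)$ be the probability under $f(\cdot|x)$ that agent $n$ is
susceptible, and $\delta^n(x)$ the probability that it has just recovered. Let
$\bar\alpha_S^n(x)$ and $\bar\delta^n(x)$ be the same probabilities under
$\bar f$. As functions of $x$, set
\[
 \Delta_S=\|\alpha_S-\bar\alpha_S\|_1,\quad
 \Delta_R=\|\delta-\bar\delta\|_1,\quad
 \phi^\star=\phi(\alpha_S,\bar\alpha_S),\quad
 \xi^\star=\phi(\delta,\bar\delta),
\]
and define $\phi(x)$ and $\xi(x)$ by exchanging the arguments.

\begin{proposition}\label{prop:sir}
For every $t\in[0:T]$,
\begin{align*}
 \eta_t^\star(\log(\psi_t^\star/\psi_t))
 &\leq\sum_{k=t}^{T-1}c_{k+1}^\star\Big\{
 \|\phi^\star\|_{L^2(\eta_k^\star)}\|\Delta_S\|_{L^2(\eta_k^\star)}
 +\|\xi^\star\|_{L^2(\eta_k^\star)}\|\Delta_R\|_{L^2(\eta_k^\star)}\Big\},\\
 \eta_t(\log(\psi_t/\psi_t^\star))
 &\leq\sum_{k=t}^{T-1}c_{k+1}\Big\{
 \|\phi\|_{L^2(\eta_k)}\|\Delta_S\|_{L^2(\eta_k)}
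 +\|\xi\|_{L^2(\eta_k)}\|\Delta_R\|_{L^2(\eta_k)}\Big\}.
\end{align*}
\end{proposition}

These are the bounds of Proposition 4.1 of JHJ, again with constants that are
finite and no larger than theirs. Both of their constants are infinite when
$y_k\geq2$, as a configuration with one infected and $N-1$ recovered agents
shows. The proof, in Appendix~\ref{app:sir}, changes only the one-step
comparison.

\section{Discussion}\label{sec:discussion}

Both the error of the approximate BIF and the divergence of the proposal are
controlled by the weights $w_k=f\psi_{k+1}/\bar f\psi_{k+1}$ that the particle
filter already computes. Any bound on these weights can be inserted into
\eqref{eqn:gibbs} or \eqref{eqn:jeffreys} below. Consider the SIS model without
killing. The first part of Lemma~\ref{lem:static} and $\log z\leq z-1$ give
$-c_{k+1}^\star\Delta\leq\log w_k\leq c_{k+1}\Delta$. Hence $\kappa^\star$ and
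$\kappa$ can be removed from the middle terms of
\eqref{eqn:sis1}--\eqref{eqn:sis2} if the two constants are exchanged.
Alternatively, $1/\kappa\leq w_k\leq\kappa^\star$ bounds the left-hand side of
\eqref{eqn:kl} by $T\log(\max\kappa^\star\cdot\max\kappa)$, whatever the
observations. The union bound could also be replaced by the finer total
variation estimates of \citet{kontorovich2026}.

Like those of JHJ, our constants can grow exponentially with $N$ and $T$. The
bounds identify the effect of coarse-graining, but they do not explain how
well the algorithm performs in large populations.

\appendix

\section{Poisson binomial distributions}

\subsection{Comparing two expectations}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $U^1,\ldots,U^N$ be independent and uniform on $[0,1]$. The counts
$\#\{n:U^n\leq a^n\}$ and $\#\{n:U^n\leq b^n\}$ have laws $\PB(a)$ and
$\PB(b)$. They agree unless some $U^n$ falls between $a^n$ and $b^n$, which has
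probability at most $\|a-b\|_1$. As $0\leq h\leq1$, this gives
$u-v\leq\|a-b\|_1$. If $u,v>0$, comparing the two expectations term by term
gives $u/v\leq\kappa(a,b)$. Since $\log z\leq z-1$,
\[
 u\log\frac uv\leq\frac uv\,(u-v)\leq\kappa(a,b)\,\|a-b\|_1 .\qedhere
\]
\end{proof}

\subsection{Two independent counts}

This variant is needed only for the SIR model. Its first step is the one taken
by JHJ. We then pass to positive parts before discarding $h$.

\begin{lemma}\label{lem:two}
Let $h:[0:N]^2\to[0,1]$ have expectations $u>0$ under $\PB(a)\otimes\PB(a')$
and $v>0$ under $\PB(b)\otimes\PB(b')$. Then
\[
 u\log(u/v)\leq\kappa(a,b)\,\|a-b\|_1+\kappa(a',b')\,\|a'-b'\|_1 .
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Put $L(i)=\PB(i;a)/\PB(i;b)$
and $L'(j)=\PB(j;a')/\PB(j;b')$. The log-sum inequality
\citep[Theorem 2.7.1]{cover2006} states that
$(\sum_m u_m)\log(\sum_m u_m/\sum_m v_m)\leq\sum_m u_m\log(u_m/v_m)$ for
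nonnegative numbers, where terms with $u_m=0$ are omitted on the right. Hence
\begin{align*}
 u\log(u/v)&\leq\sum_{i,j}\PB(i;a)\,\PB(j;a')\,h(i,j)\,
 \{\log L(i)+\log L'(j)\}\\
 &\leq\sum_i\PB(i;a)\log_+L(i)+\sum_j\PB(j;a')\log_+L'(j).
\end{align*}
By $\log z\leq z-1$, the first sum is at most
\[
 \sum_{i:\,L(i)>1}L(i)\,\{\PB(i;a)-\PB(i;b)\}\leq\kappa(a,b)\,\|a-b\|_1,
\]
where we applied Lemma~\ref{lem:static} to the indicator of $\{L>1\}$. The
second sum is bounded in the same way.
\end{proof}

\section{Controlled sequential Monte Carlo}

\subsection{Error of the approximate filter}\label{app:bif}

\begin{proof}[Proof of Proposition~\ref{prop:sis}]
Every transition that is possible under $f$ is possible under $\bar f$. So
along a trajectory with $p(x_{0:T})>0$, all the quantities in \eqref{eqn:bif}
and \eqref{eqn:proposal} are positive. Conversely, $\psi_k\leq g_k$ shows that
$q(x_{0:T})=0$ if $p(x_{0:T})=0$. We work on this common support, and suppose
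at first that the proposal is never killed.

\emph{Step 1: reduction to the weights.}
Let $w_k=f\psi_{k+1}/\bar f\psi_{k+1}$. By \eqref{eqn:bif},
$f\psi_{k+1}/f\psi_{k+1}^\star=w_k\,\psi_k/\psi_k^\star$. Since
$\psi_T=\psi_T^\star$, the likelihood ratio of the future given $x_t$
telescopes:
\begin{equation}\label{eqn:telescope}
 R_t=\prod_{k=t}^{T-1}\frac{q_{k+1}^\star(x_{k+1}|x_k)}{q_{k+1}(x_{k+1}|x_k)}
 =\frac{\psi_t(x_t)}{\psi_t^\star(x_t)}\prod_{k=t}^{T-1}w_k(x_k).
\end{equation}
Conditioning on $X_t$ shows that $\E_q[R_t]=\E_p[1/R_t]=1$. Thus
$\log z\leq z-1$ gives $\E_p[\log R_t]\geq0\geq\E_q[\log R_t]$, which by
\eqref{eqn:telescope} reads
\begin{equation}\label{eqn:gibbs}
 \eta_t^\star(\log(\psi_t^\star/\psi_t))
 \leq\sum_{k=t}^{T-1}\eta_k^\star(\log w_k),\qquad
 \eta_t(\log(\psi_t/\psi_t^\star))\leq\sum_{k=t}^{T-1}\eta_k(-\log w_k).
\end{equation}

\emph{Step 2: a single weight.}
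On the support of $\eta_k^\star$ we have
\begin{equation}\label{eqn:weight}
 \log w_k\leq c_{k+1}^\star\,\kappa^\star\Delta,\qquad
 -\log w_k\leq c_{k+1}\,\kappa\Delta .
\end{equation}
Indeed, if $I(x)=0$ then $f(\cdot|x)=\bar f(\cdot|x)$ and $w_k(x)=1$.
Otherwise, note that $u=f\psi_{k+1}(x)$ and $v=\bar f\psi_{k+1}(x)$ are the
expectations of one $[0,1]$-valued function under $\PB(\alpha(x))$ and
$\PB(\bar\alpha(x))$. Dividing \eqref{eqn:static} by $u$ and using
$1/u\leq c_{k+1}^\star$ gives the first bound. Exchanging $\alpha$ and
$\bar\alpha$ gives the second.

Inserting \eqref{eqn:weight} into \eqref{eqn:gibbs} proves the first
inequalities in \eqref{eqn:sis1} and \eqref{eqn:sis2}. The remaining ones
follow from $\kappa^\star\leq\phi^\star$, $\kappa\leq\phi$ and the
Cauchy--Schwarz inequality.

\emph{Killed proposals.}
With killing we still have $\E_p[1/R_t]\leq1$, which suffices for
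\eqref{eqn:sis1}. For \eqref{eqn:sis2}, suppose that $\eta_k(x)>0$ and
$f\psi_{k+1}(x)=0$ for some $x$ and $k\in[t:T-1]$. Then $\psi_k(x)>0$, so
$\bar f\psi_{k+1}(x)>0$. This forces $\kappa(x)\Delta(x)=\infty$, and the bound
is trivial. If there is no such state, no mass is lost after time $t$. We then
apply the argument above to $q$ conditioned on survival, and multiply the
result by the probability of survival.
\end{proof}

\subsection{Extension to the SIR model}\label{app:sir}

\begin{proof}[Proof of Proposition~\ref{prop:sir}]
The remarks on supports and Step 1 apply unchanged, and $w_k(x)=1$ if $I(x)=0$.
Given $x$, the number $s$ of agents who stay susceptible and the number $r$ of
new recoveries involve disjoint sets of agents. Their joint law is therefore
$\PB(\alpha_S(x))\otimes\PB(\delta(x))$ under $f$, and
$\PB(\bar\alpha_S(x))\otimes\PB(\bar\delta(x))$ under $\bar f$. The next
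configuration has $S(x)+I(x)-s-r$ infected agents, so the value of $\psi_{k+1}$
there is a function of $(s,r)$. Using Lemma~\ref{lem:two} in Step 2 gives
\[
 \log w_k\leq c_{k+1}^\star(\phi^\star\Delta_S+\xi^\star\Delta_R),\qquad
 -\log w_k\leq c_{k+1}(\phi\Delta_S+\xi\Delta_R).
\]
We insert these into \eqref{eqn:gibbs} and apply the Cauchy--Schwarz
inequality. Killing is treated as before, since
$\bar f\psi_{k+1}(x)>0=f\psi_{k+1}(x)$ forces
$(\phi\Delta_S+\xi\Delta_R)(x)=\infty$.
\end{proof}

\subsection{Divergence of the proposal}\label{app:kl}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Multiplying $R_0$ by $q_0^\star(x_0)/q_0(x_0)$ shows that $p/q$ is a constant
multiple of $\prod_{k=0}^{T-1}w_k(x_k)$. The constant cancels in
$\sum(p-q)\log(p/q)$, leaving
\begin{equation}\label{eqn:jeffreys}
 \KL(p\mid q)+\KL(q\mid p)
 =\sum_{k=0}^{T-1}\big\{\eta_k^\star(\log w_k)+\eta_k(-\log w_k)\big\}.
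\end{equation}
Now apply \eqref{eqn:weight}.
\end{proof}

\subsection{The decomposition with density ratios}\label{app:counter}

Nothing above depends on this subsection. We first give a counterexample to
\eqref{eqn:jhj}. Take the SIS model with two agents joined by an edge, $T=2$,
and
\[
 y_{0:2}=(1,2,1),\quad \lambda^1=\lambda^2=\rho=\tfrac12,\quad
 (\gamma^1,\gamma^2)=(\tfrac14,\tfrac34),\quad
 \alpha_0^1=\alpha_0^2=1-\varepsilon .
\]
The logistic parametrization of JHJ attains these values when the two covariate
vectors form a basis of $\mathbb R^2$. The observation $y_1=2$ forces
$X_1=\one$ under both $p$ and $q$. Since $g_2$ vanishes at $(0,0)$ and equals
$1/2$ elsewhere,
\[
 r=\frac{\psi_1^\star(\one)}{\psi_1(\one)}
 =\frac{1-\gamma^1\gamma^2}{1-(\bar\gamma)^2}=\frac{13}{12}.
\]
The possible initial states are $(1,0)$, $(0,1)$ and $\one$. At these states
$\psi_0^\star(x)/\psi_0(x)=r\,f(\one|x)/\bar f(\one|x)$ equals $3r$, $r$ and
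$3r/4$ respectively. The filters do not depend on $\varepsilon$. As
$\varepsilon\to0$, both $\eta_0^\star$ and $\eta_0$ converge to the point mass
at $\one$, and $M_0=3r\,\mu(\psi_0)/\mu(\psi_0^\star)\to4$. In \eqref{eqn:jhj}
the term $t=0$ tends to zero, the term $t=1$ equals $(1-M_0)\log r$, and the
term $t=2$ is zero. The right-hand side therefore tends to $-3\log(13/12)<0$,
whereas $\KL(p\mid q)\geq0$.

To prove the corrected inequality, suppose that the proposal is never killed.
Factorizing $p/q$ gives
$\KL(p\mid q)=\sum_{t=0}^T
\E_p[\KL(q_t^\star(\cdot|X_{t-1})\mid q_t(\cdot|X_{t-1}))]$,
with no conditioning when $t=0$. Add to each divergence its reverse, which is
nonnegative. The normalizing constants cancel, so term $t$ is at most
\[
 \eta_t^\star(\log(\psi_t^\star/\psi_t))
 +\E_p\big[q_t(\log(\psi_t/\psi_t^\star)\,|\,X_{t-1})\big].
\]
Once the last logarithm is replaced by $\log_+$, the integrand is nonnegative
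and we may use $\eta_{t-1}^\star\leq M_{t-1}\eta_{t-1}$ for $t\geq1$. This gives
\[
 \KL(p\mid q)\leq\sum_{t=0}^T\Big\{\eta_t^\star(\log(\psi_t^\star/\psi_t))
 +M_{t-1}\,\eta_t(\log_+(\psi_t/\psi_t^\star))\Big\}.
\]

\end{document}
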